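# A short proof of a concentration inequality for inhomogeneous Neyman–Scott point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the concentration inequality of Coeurjolly and Reynaud-Bouret for innovations of inhomogeneous Neyman–Scott point processes, in their setting of a bounded test function on a bounded domain. The proof combines the exponential formula for Poisson processes, the convexity of the exponential and Markov's inequality. It also sharpens the result: the leading constant is the exact standard deviation, and both the term in $t^{3/4}$ and the prefactor 3 disappear. When the intensity and the mean cluster size are bounded, an almost sure bound with an explicit constant follows.

*Keywords:* Cluster point processes; Bernstein's inequality; Exponential formula; Innovations.

## 1. Introduction

Many spatial point patterns, such as the positions of trees in a forest, are made of clusters. A standard model for them is the Neyman–Scott point process (NSPP): cluster centers form a Poisson process, each center produces its own Poisson process of offspring, and only the offspring are recorded. Background can be found in Møller and Waagepetersen (2004).

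Let $\mathbf X$ be such a process on $\mathbb R^d$, with intensity $\rho_{\mathbf X}$. The innovation (Baddeley et al., 2005) associated with a bounded domain $W$ and a bounded function $\varphi$ is the centered variable

$$
I_W(\mathbf X;\varphi)=\sum_{u\in\mathbf X\cap W}\varphi(u)-\int_W\varphi(u)\rho_{\mathbf X}(u)\,\mathrm du. \tag{1}
$$

Coeurjolly and Reynaud-Bouret (2019, Theorem 1) proved that, for all $t>0$,

$$
\mathrm P\Big(I_W(\mathbf X;\varphi)\ge a_1\sqrt{2t}+a_2(2t)^{3/4}+a_3\frac t3\Big)\le 3\,\mathrm e^{-t}, \tag{2}
$$

with explicit constants recalled in Section 3. Theirs is the only earlier proof of (2) that we know of. It applies the Poisson concentration inequality of Reynaud-Bouret (2003, Proposition 7) three times: to $\mathbf X$ given its random intensity, to the conditional mean, and to the conditional variance. The three estimates are merged by a union bound, and the resulting nested square roots are then simplified.

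We bound a single exponential moment instead. No concentration inequality is quoted, and there is no random variance or exceptional event to control. The whole argument is essentially the usual proof of the Poisson inequality, with a second use of the exponential formula and one convexity step added. It yields a Bernstein inequality with the exact variance, which improves (2) term by term.

The ingredients are classical. Iterating the exponential formula is the standard way to compute the generating functional of a cluster process (see e.g. Møller, 2003). Related computations are used by Bordenave and Torrisi (2007) for large deviations and by Leblanc (2025) for exponential moments of Hawkes processes. Our series bounds and our choice of scale come from the textbook proof of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). The convex splitting of an exponential is familiar from the triangle inequality for Orlicz norms. Our contribution is the pointwise estimate (10), in which the weights are chosen so that the variance is preserved. Bernstein-type bounds for general Poisson shot noise have also been obtained by Khabou and Torrisi (2024). They use the method of cumulants, under growth conditions on all moments, and their constants differ from those in (2).

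The model and the tools are set out in Section 2. Section 3 contains the inequality and its proof, and Section 4 draws a consequence for large domains.

## 2. NSPP and the exponential formula

Let $\mathbf C$ be a Poisson process on $\mathbb R^d$ with locally integrable intensity $\rho_{\mathbf C}$. Let $\ell\ge0$ be locally integrable, and let $k\ge0$ be a measurable kernel such that each $k(u,\cdot)$ is a probability density. The process $\mathbf X$ is an inhomogeneous NSPP if, given the random field

$$
\Lambda(u)=\ell(u)\sum_{c\in\mathbf C}k(u,c),
$$

assumed locally integrable, it is a Poisson process with intensity $\Lambda$. Its intensity is then $\rho_{\mathbf X}(u)=\ell(u)\int k(u,c)\rho_{\mathbf C}(c)\,\mathrm dc$.

Fix a bounded Borel set $W$. Following Coeurjolly and Reynaud-Bouret (2019), we write

$$
\psi(h)(c)=\int_W h(u)\ell(u)k(u,c)\,\mathrm du .
$$

If $h\rho_{\mathbf X}\in L^1(W)$, Fubini's theorem shows that $\psi(h)\rho_{\mathbf C}\in L^1(\mathbb R^d)$ and that

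$$
\int_W h\Lambda=\sum_{c\in\mathbf C}\psi(h)(c)\quad\text{a.s.},\qquad \int_W h\rho_{\mathbf X}=\int_{\mathbb R^d}\psi(h)\rho_{\mathbf C}. \tag{3}
$$

The one result that we quote is the exponential formula (Kingman, 1993, Section 3.2). If $\mathbf Y$ is a Poisson process with intensity $\rho$, and $f$ is bounded and measurable with $f\rho\in L^1(\mathbb R^d)$, then

$$
\mathrm E\exp\sum_{u\in\mathbf Y}f(u)=\exp\int_{\mathbb R^d}(\mathrm e^f-1)\rho. \tag{4}
$$

We also use two elementary bounds, obtained by inserting $n!\ge2\cdot3^{n-2}$ (for $n\ge2$) and $n!\ge2^{n-1}$ (for $n\ge1$) in the exponential series:

$$
\mathrm e^x\le1+x+\frac{x^2}{2(1-|x|/3)}\quad(|x|<3),\qquad \mathrm e^x\le1+\frac{x}{1-x/2}\quad(0\le x<2). \tag{5}
$$

## 3. Main result

We write $\|\cdot\|_\infty$ for the supremum norm and set

$$
\|h\|_{\rho_{\mathbf X}}=\int_W|h|\rho_{\mathbf X},\qquad \|h\|_{\rho_{\mathbf C}}=\int_{\mathbb R^d}|h|\rho_{\mathbf C}.
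$$

As in the original proof, the second integral runs over $\mathbb R^d$, since centers outside $W$ may have offspring in $W$. The constants in (2) are

$$
\begin{aligned}
a_1&=\sqrt{\|\psi(\varphi)^2\|_{\rho_{\mathbf C}}}+\sqrt{\|\varphi^2\|_{\rho_{\mathbf X}}},\qquad a_2=\|\psi(\varphi^2)^2\|_{\rho_{\mathbf C}}^{1/4},\\
a_3&=\|\varphi\|_\infty+\|\psi(\varphi)\|_\infty+\sqrt{6\|\psi(\varphi^2)\|_\infty}.
\end{aligned}
$$

Our statement spells out two conditions that are implicit in the original one. We need $\varphi\rho_{\mathbf X}\in L^1(W)$ for (1) to be defined, and $\varphi\not\equiv0$ for the threshold in (2) to be positive.

**Theorem 1.** *Let $\mathbf X$ be an inhomogeneous NSPP, $W$ a bounded Borel set, and $\varphi\not\equiv0$ a bounded measurable function with $\varphi\rho_{\mathbf X}\in L^1(W)$. Set*

$$
\sigma^2=\|\psi(\varphi)^2\|_{\rho_{\mathbf C}}+\|\varphi^2\|_{\rho_{\mathbf X}},\qquad
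b=\frac13\max\big(\|\varphi\|_\infty,\|\psi(\varphi)\|_\infty\big)+\frac12\sqrt{\|\psi(\varphi^2)\|_\infty}.
$$

*Then, for every $t>0$,*

$$
\mathrm P\big(I_W(\mathbf X;\varphi)\ge\sigma\sqrt{2t}+bt\big)\le\mathrm e^{-t}. \tag{6}
$$

*In particular, (2) holds. Both (2) and (6) hold for $|I_W(\mathbf X;\varphi)|$ once their right-hand sides are doubled.*

*Proof.* Write $I=I_W(\mathbf X;\varphi)$, $p=\psi(\varphi)$ and $q=\psi(\varphi^2)$. By (3), $\sigma^2=\int(p^2+q)\rho_{\mathbf C}$. Let $m$ and $r$ be the first and second terms of $b$, so that

$$
b=m+r,\qquad |\varphi|\le3m,\qquad |p|\le3m,\qquad 0\le q\le4r^2 .
$$

Inequality (6) is trivial if $\sigma$ or $b$ is infinite. It is also trivial if $\|\varphi^2\|_{\rho_{\mathbf X}}=0$, since then $I=0<bt$ almost surely. In the remaining case $\sigma$ and $r$ are positive and finite. Multiplying $\varphi$ by a positive constant multiplies $I$, $\sigma$ and $b$ by that constant, so we may assume that

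$$
b+\sigma/\sqrt{2t}=1. \tag{7}
$$

Put $y=q/(2(1-m))$. Since $m+r<1$, we have

$$
\frac{|p|}{3(1-r)}\le\frac m{1-r}<1,\qquad 0\le\frac y{2r}\le\frac r{1-m}<1. \tag{8}
$$

By (4), the first bound in (5), and (3),

$$
\mathrm E\Big(\exp\sum_{u\in\mathbf X\cap W}\varphi(u)\,\Big|\,\Lambda\Big)=\exp\int_W(\mathrm e^\varphi-1)\Lambda\le\exp\sum_{c\in\mathbf C}(p+y)(c).
$$

The function $p+y$ is bounded and integrable against $\rho_{\mathbf C}$. We take expectations, apply (4) to $\mathbf C$, and subtract the centering $\int_W\varphi\rho_{\mathbf X}=\int p\rho_{\mathbf C}$ from the logarithm:

$$
\log\mathrm E\,\mathrm e^{I}\le\int_{\mathbb R^d}\big(\mathrm e^{p+y}-1-p\big)\rho_{\mathbf C}. \tag{9}
$$

The convexity of the exponential, followed by (5) and (8), gives

$$
\begin{aligned}
\mathrm e^{p+y}&\le(1-r)\,\mathrm e^{p/(1-r)}+r\,\mathrm e^{y/r}\\
&\le1+p+\frac{p^2}{2(1-r-m)}+\frac{y}{1-r/(1-m)}
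=1+p+\frac{p^2+q}{2(1-b)}.
\end{aligned} \tag{10}
$$

Hence $\log\mathrm E\,\mathrm e^I\le\sigma^2/(2(1-b))$. By (7), this bound equals $(1-b)t$, while the threshold $\sigma\sqrt{2t}+bt$ equals $(2-b)t$. Markov's inequality for $\mathrm e^I$ now gives (6).

Inequality (2) follows because $\sigma\le a_1$ and $b\le a_3/3$. For the two-sided bounds, apply the result to $\varphi$ and to $-\varphi$, which have the same constants. $\square$

**Remark 2.** The constant $\sigma^2$ is the variance of $I$. Indeed, given $\Lambda$, the conditional mean of $I$ has variance $\int p^2\rho_{\mathbf C}$, and the conditional variance has mean $\int_W\varphi^2\rho_{\mathbf X}$.

Moreover, (9) and (10) use (7) only through $b<1$. Applied to $\lambda\varphi$, they give

$$
\log\mathrm E\,\mathrm e^{\lambda I}\le\frac{\sigma^2\lambda^2}{2(1-b\lambda)},\qquad 0<\lambda<1/b. \tag{11}
$$

This bound can be exact to third order. Take $W=[0,1]^d$, $\ell=\mathbf 1_W$, $k(u,c)=\mathbf 1_W(c)$ and $\rho_{\mathbf C}=\varphi=1$. Then $\sigma^2=2$, $b=5/6$, and the left-hand side of (11) is $\exp(\mathrm e^\lambda-1)-1-\lambda$. Both sides equal $\lambda^2+\frac56\lambda^3+\mathcal O(\lambda^4)$, so in this example (11) fails for any smaller value of $b$.

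## 4. Almost sure behaviour of innovations

Coeurjolly and Reynaud-Bouret (2019, Proposition 3) deduce an almost sure rate from (2) by the Borel–Cantelli lemma. Running their argument with Theorem 1 gives the following explicit version, where $|W|$ denotes Lebesgue measure.

**Proposition 3.** *Let $\mathbf X$ be an inhomogeneous NSPP such that $\rho_{\mathbf X}$ is bounded and*

$$
\mu=\sup_c\int_{\mathbb R^d}\ell(u)k(u,c)\,\mathrm du<\infty .
$$

*Let $\varphi$ be bounded and measurable, and let $(W_n)_{n\ge1}$ be bounded Borel sets with $\sum_n|W_n|^{-\beta}<\infty$ for some $\beta>0$. Then, almost surely,*

$$
\limsup_{n\to\infty}\frac{|I_{W_n}(\mathbf X;\varphi)|}{\sqrt{|W_n|\log|W_n|}}\le\|\varphi\|_\infty\sqrt{2\beta(1+\mu)\|\rho_{\mathbf X}\|_\infty}.
$$

**Remark 4.** The assumptions on $\mathbf X$ hold when $\ell$ and $\rho_{\mathbf C}$ are bounded and $k$ is translation invariant, as in the original proposition. In that case $\mu\le\|\ell\|_\infty$ and $\rho_{\mathbf X}\le\|\ell\|_\infty\|\rho_{\mathbf C}\|_\infty$.

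*Proof.* We may assume that $\varphi\not\equiv0$. Let $\sigma_n$ and $b_n$ be the constants of Theorem 1 for $W=W_n$. The Cauchy–Schwarz inequality gives $\psi(\varphi)^2\le\mu\,\psi(\varphi^2)$. Together with (3) and the bound $|\psi(h)|\le\mu\|h\|_\infty$, this yields

$$
\sigma_n^2\le(1+\mu)\|\varphi\|_\infty^2\|\rho_{\mathbf X}\|_\infty|W_n|,\qquad b_n\le\|\varphi\|_\infty\Big(\frac{\max(1,\mu)}3+\frac{\sqrt\mu}2\Big).
$$

Since $|W_n|\to\infty$, the number $t_n=\beta\log|W_n|$ is positive for large $n$, and $\sum_n\mathrm e^{-t_n}<\infty$. By Theorem 1 and the Borel–Cantelli lemma, almost surely

$$
|I_{W_n}(\mathbf X;\varphi)|<\sigma_n\sqrt{2t_n}+b_nt_n
$$

for all large $n$. Dividing by $\sqrt{|W_n|\log|W_n|}$ and letting $n\to\infty$ completes the proof. $\square$

## References

A. Baddeley, R. Turner, J. Møller, and M. Hazelton. Residual analysis for spatial point processes (with discussion). *Journal of the Royal Statistical Society: Series B*, 67(5):617–666, 2005.

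C. Bordenave and G. L. Torrisi. Large deviations of Poisson cluster processes. arXiv:0704.1463, 2007.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

J.-F. Coeurjolly and P. Reynaud-Bouret. A concentration inequality for inhomogeneous Neyman–Scott point processes. *Statistics & Probability Letters*, 2019.

M. Khabou and G. L. Torrisi. Gaussian approximation and moderate deviations of Poisson shot noises with application to compound generalized Hawkes processes. arXiv:2409.06394, 2024.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

T. Leblanc. Exponential tail estimates for multitype Poisson branching processes and application to Hawkes processes. arXiv:2507.08462, 2025.

J. Møller. Shot noise Cox processes. *Advances in Applied Probability*, 35(3):614–640, 2003.

J. Møller and R. P. Waagepetersen. *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall/CRC, 2004.

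P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields*, 126(1):103–153, 2003.
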